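# The Price of Interpolation in Distributed Linear Regression: Each Round Takes a Square Root of the Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unknowns of a linear model are partitioned over a network, CoCoA can fit $n$ training samples perfectly and yet generalize very badly if a node holds about $n$ unknowns. We show that, unless some node holds substantially more, this peak is shared by every communication-efficient learner that fits its training data. Suppose that the largest node holds $(1+\eta)n$ unknowns and another holds at least $n$. The best generalization error of an interpolating protocol with $T$ rounds and $o(n^2)$ bits is then of order $\eta^{-1/2^T}$. The lower bound allows arbitrary messages and unlimited local computation. It covers Gaussian regressors that are correlated across nodes, as well as noise-free observations. At the center of the peak, $\log_2\log n+O(1)$ rounds are necessary and sufficient for a bounded error. For isotropic Gaussian and sub-gaussian regressors, we determine the exact asymptotic price of fitting noise for every partitioning and every number of rounds.

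**Index Terms.** Distributed estimation, generalization error, interpolation, double descent, communication complexity.

## I. Introduction

A model that is too large for one machine can be trained by assigning a block of its features to each of $K$ nodes. If the model is overparameterized, many solutions fit the training data. Which of them the network can reach depends on how much the nodes communicate. This article asks how well the best reachable solution generalizes.

Hellkvist, Özçelikkale and Ahlén [1] studied the generalization error of the algorithm CoCoA [2]. They found that it blows up when the number $p_k$ of unknowns at a node approaches the sample size $n$, although the training error vanishes and the centralized solution behaves well. They later extended the analysis to continual learning [3]. Related peaks occur for feature-subsampled ensembles [4] and for averaging over split samples [5]. These results concern particular estimators, so they leave open whether a better algorithm could avoid the peak.

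In the centralized setting, algorithm-independent limits are known. Muthukumar et al. [6] identified the price that every interpolating solution pays for fitting noise. Holzmüller [7] proved a distribution-free bound on the peak, and Ghosh and Belkin [8] treated positive training error. These limits depend on the total dimension $p$. They show no peak when $p_k\approx n$ and $p\approx Kn$.

In distributed optimization, Arjevani and Shamir [9] proved round lower bounds under a structural assumption on the algorithm, and a one-round bound without that assumption. Bounds on the total number of bits are available for least squares [10] and for sparse regression with distributed features [11]. We know of no earlier lower bound on the generalization error of interpolating protocols that depends on the number of rounds.

Our main contributions are as follows:

- For isotropic regressors, a scalar recursion gives the exact trade-off between training error, generalization error and rounds in fitting noise. An algorithm with the communication pattern of CoCoA attains it (Theorem 1).
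- If no node holds more than $(1+\eta)n$ unknowns, every interpolating protocol with subquadratic communication has error at least of order $\eta^{-1/2^T}$ (Theorem 2).
- For every well-conditioned Gaussian covariance, a protocol that sends one vector per round matches this bound (Theorem 3).

The lower bounds follow the spirit of pointer chasing [12], and use the transportation inequalities of [13], [14] to construct a dual certificate round by round. The recursion is the fixed-point iteration for free additive convolution [15]. The centering of the messages in Algorithm 1 is borrowed from approximate message passing [16], [17].

Section II states the problem and Section III describes the algorithms. Section IV gives the general lower bound, which Sections V and VI apply. Sections VII and VIII discuss the results and conclude. The proofs are in Section IX.

**Notation:** The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $M^+$ is the pseudoinverse. The $m$th *smallest* singular value of a square matrix is $\sigma_m(\cdot)$. We write $(z)_+=\max\{z,0\}$. The positive constants $c,C$ may change between occurrences and depend only on the parameters $K,L$ below.

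## II. Problem Statement

Fix $K\ge2$ and $L\ge2$. The observations are

$$y=Ax+w=\sum_{k=1}^K A_kx_k+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),$$

where $A_k\in\mathbb R^{n\times p_k}$, $p_k\le Ln$, $p=\sum_kp_k$, and $w$ is independent of $A$. We consider two regressor models:

- **(Iso)** The entries of $A$ are i.i.d. and symmetric, with unit variance and $\mathbb E e^{a_{ij}^2/L^2}\le2$. Here $\Sigma=I_p$.
- **(Corr)** The rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, with $L^{-1}I\preceq\Sigma\preceq LI$.

We also consider two models for the unknowns:

- **Fixed $x$:** $x$ is deterministic, $\sigma>0$ and $\|x\|\le n\sigma$. Put $\tau^2=\sigma^2$.
- **Random $x$:** $x\sim\mathcal N(0,r^2I_p/p)$ is independent of $(A,w)$, and $p\ge3n/2$. Put $\tau^2=r^2+\sigma^2>0$. This includes $\sigma=0$.

The generalization error and the training error of an estimate $\hat x$ are

$$\kappa=(\hat x-x)^{\mathrm T}\Sigma(\hat x-x),\qquad \ell=\tfrac1n\|y-A\hat x\|^2 .$$

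**Definition 1.** In a *$(T,B)$-protocol*, node $k$ holds $A_k$ and has private and shared randomness.

1. In a setup phase, the nodes exchange messages for any number of rounds.
2. All nodes receive $y$.
3. The nodes broadcast messages simultaneously for $T\ge0$ rounds.
4. Node $k$ outputs $\hat x_k$.

Messages and outputs are arbitrary measurable functions of what the node knows. Message lengths are fixed in advance and total at most $B$ bits, including the setup.

A protocol may depend on $\Sigma$, $r$, $\sigma$, and on $x$ if it is fixed. The setup phase only strengthens the lower bounds, and our algorithms do not use it. We measure communication by

$$\beta=(B+n\log^2n)/n^2 .$$

Thus $\beta\to0$ means that the communication is small compared with the size of an $n\times n$ matrix. Throughout, we write

$$X=A/\sqrt n,\qquad X_k=A_k/\sqrt n,\qquad R_k(s)=(X_kX_k^{\mathrm T}+sI_n)^{-1}.$$

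## III. Distributed Solution Approaches

### A. Local Ridge Regression with a Schedule

For $\alpha>0$ and $s\ge0$, let

$$h(\alpha,s)=\tfrac12\Big(\alpha-1-s+\sqrt{(\alpha-1-s)^2+4\alpha s}\Big).$$

This function increases in $s$ and satisfies

$$h=\frac{\alpha(s+h)}{1+s+h},\qquad (\alpha-1)_+\le h\le(\alpha-1)_++\sqrt{\alpha s}. \tag{1}$$

Given $\lambda\ge0$ and numbers $h_{k,t}$ with $h_{k,T+1}=0$, put

$$s_{k,t}=\lambda+\sum_{j\ne k}h_{j,t+1},\qquad S=\lambda+\sum_kh_{k,0}. \tag{2}$$

For aspect ratios $\alpha_k=\lim p_k/n$, we choose, in the order $t=T,\dots,0$,

$$h_{k,t}=h(\alpha_k,s_{k,t}), \tag{3}$$

and denote the resulting $S$ by $S_T(\lambda)$.

> **Algorithm 1** (with $\lambda>0$). Set $v_{k,0}=v_0=y/\|y\|$. For $t=0,\dots,T$:
> 1. Node $k$ forms $F_{k,t}=(s_{k,t}+h_{k,t})R_k(s_{k,t})$ and $\psi_{k,t}=(F_{k,t}-I)v_{k,t}$.
> 2. If $t<T$, it broadcasts $\psi_{k,t}$ and sets $v_{k,t+1}=\sum_{j\ne k}\psi_{j,t}$.
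>
> Node $k$ outputs $\hat x_k=\frac{\|y\|}{\sqrt n S}\sum_{t=0}^TX_k^{\mathrm T}F_{k,t}v_{k,t}$.

We have $X_kX_k^{\mathrm T}F_{k,t}v_{k,t}=h_{k,t}v_{k,t}-s_{k,t}\psi_{k,t}$. Also, $\sum_kh_{k,t+1}v_{k,t+1}=\sum_j(s_{j,t}-\lambda)\psi_{j,t}$. Summing over $k$ and $t$ gives the residual

$$\frac{y}{\sqrt n}-X\hat x=\frac{\lambda\|y\|}{\sqrt nS}\Big(v_0+\sum_{k,t}\psi_{k,t}\Big). \tag{4}$$

### B. Passing on the Ill-Conditioned Part

Suppose that $2n>p_1\ge p_2\ge n$, and let $\eta=(p_1-n+1)/n$. Let $\tilde X_k$ consist of the first $n$ columns of $X_k$. Let $P_k^{(m)}$ project onto the left singular vectors of $\tilde X_k$ that belong to its $m$ smallest singular values.

Nodes 1 and 2 alternate, with $k(t)=1$ if $T-t$ is even and $k(t)=2$ otherwise. For a small constant $c_1$, put

$$\theta_t=\eta^{2^{t-T}},\qquad m_t=\lfloor c_1\theta_tn\rfloor,\qquad \Pi_t=P_{k(t)}^{(m_t)}.$$

> **Algorithm 2.** Set $\hat x=0$ and $z_0=y/\sqrt n$.
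> 1. For $t=0,\dots,T-1$, node $k(t)$ adds $\tilde X_{k(t)}^{-1}(I-\Pi_t)z_t$ to its first $n$ coefficients and sends $z_{t+1}=\Pi_tz_t$.
> 2. Node 1 adds $X_1^+z_T$ to its coefficients.

The output fits the data exactly. Informally, step $t$ receives a fraction $\theta_0\cdots\theta_{t-1}$ of the energy of $y$ and amplifies it by $1/\theta_t$. These costs are balanced when $\theta_{t+1}=\theta_t^2$, which explains the exponent $2^{-T}$.

## IV. Generalization Error with Arbitrary Protocols

We first study the *fitting problem*. In place of $y$, the nodes receive $b\sim\mathcal N(0,I_n/n)$, independent of everything else. Their outputs $d=[d_1;\dots;d_K]$ incur the cost

$$J_\lambda=\|d\|^2+\lambda^{-1}\|b-Xd\|^2 .$$

Call a block $X_k$ *regular* in either of two cases:

- $\sqrt nX_k$ follows (Iso);
- $X_k=D_k+G_k$, where $D_k$ is deterministic, $\|D_k\|\le C$, and $G_k$ has i.i.d. $\mathcal N(0,1/(Ln))$ entries.

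**Lemma 1.** *Let $X_1,\dots,X_K$ be independent regular blocks. Let $\lambda>0$ and $h_{k,t}\ge0$, and define $s_{k,t}$ and $S$ by (2). Suppose that*

$$\mathbb E R_k(s_{k,t})\succeq(s_{k,t}+h_{k,t})^{-1}I\quad\text{for all }k\text{ and }0\le t\le T. \tag{5}$$

*Put $\Lambda=\prod_{t=0}^T\max_k(2+s_{k,t}+h_{k,t}+s_{k,t}^{-1})$ and $\Delta=\Lambda^C\beta^{1/8}$. Then every $(T,B)$-protocol satisfies*

$$J_\lambda\ge\frac{1-\Delta}{S+\Delta}$$

*with probability at least $1-\Delta$.*

Proof: See Section IX-B.

Thus a bound on the mean resolvent of each block limits all protocols at once. The next lemma transfers this limit to regression.

**Lemma 2.** *Assume (Iso) or (Corr). Every $(T,B)$-protocol for regression yields a $(T,B+Cn\log^2n)$-protocol for the fitting problem. The two runs can be coupled so that, with probability at least $1-C/n$,*

$$\rho\|d\|\le\|\hat x-x\|+C'\rho,\qquad \rho\|b-Xd\|\le\sqrt\ell+\rho/n .$$

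*For fixed $x$, $\rho=\sigma$ and $C'=0$. For random $x$, $c\tau\le\rho\le C\tau$ and $C'\le C$.*

Proof: See Section IX-C.

## V. Isotropic Gaussian and Sub-gaussian Regressors

In this section, $T$ and $\sigma$ are fixed, $n\to\infty$, and $p_k/n\to\alpha_k>0$.

**Theorem 1.** *Assume (Iso), and let $\lambda>0$.*

*(a) For fixed $x$, every sequence of $(T,o(n^2))$-protocols satisfies, with probability tending to one,*

$$\kappa+\frac{\ell}{\lambda}\ge\frac{\sigma^2}{S_T(\lambda)}-o(1).$$

*(b) For $x=0$, Algorithm 1 attains equality, with messages rounded to $O(\log n)$ bits per entry. In probability,*

$$\kappa\to\sigma^2\frac{S_T(\lambda)-\lambda S_T'(\lambda)}{S_T(\lambda)^2},\qquad \ell\to\sigma^2\frac{\lambda^2S_T'(\lambda)}{S_T(\lambda)^2}.$$

Proof: See Section IX-D.

As in [6], [8], the bound is the price of fitting the noise, and it applies even to a learner that knows $x$.

**Corollary 1.** *In the setting of Theorem 1(a), suppose that $\ell\to0$ in probability.*

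*(a) If $\max_k\alpha_k\le1$, then $\kappa\to\infty$ in probability, however large $\sum_k\alpha_k$ is.*

*(b) If $\max_k\alpha_k>1$, then $\kappa\ge\sigma^2/S_T(0)-o(1)$ with probability tending to one. This value is attainable for $x=0$.*

*(c) If all $\alpha_k=1+\eta$, then, as $\eta\to0$,*

$$\frac{\sigma^2}{S_T(0)}\sim\frac{\sigma^2}{K(K-1)^{1-2^{-T}}}\,\eta^{-2^{-T}}.$$

Proof: The function $S_T$ is continuous, and by (1), $S_T(0)=0$ exactly when $\max_k\alpha_k\le1$. Letting $\lambda\to0$ sufficiently slowly in Theorem 1 gives (a) and (b). For (c), start from $h_{k,T}=\eta$ and use $h(1+\eta,s)\sim\sqrt s$ for $\eta\le s\to0$. ∎

Table I evaluates $1/S_T(0)$ for two equal nodes. Its last column is the centralized price $1/(\alpha_1+\alpha_2-1)$.

**Table I.** Least generalization error of interpolation, in units of $\sigma^2$.

| $\eta$ | $T=0$ | $T=1$ | $T=2$ | $T=3$ | $T=4$ | Centralized |
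|---|---|---|---|---|---|---|
| $10^{-2}$ | 50 | 4.98 | 1.81 | 1.21 | 1.05 | 0.98 |
| $10^{-4}$ | 5000 | 50.0 | 5.25 | 1.89 | 1.25 | 1.00 |

**Remark 1.** If all $\alpha_k>1$ and $x=0$, the error of unregularized CoCoA tends to $\sigma^2K^{-2}\sum_k(\alpha_k-1)^{-1}$ at every iteration [1]. The optimum for $T=0$ is $\sigma^2/\sum_k(\alpha_k-1)$. With equal blocks, CoCoA is therefore exactly as good as the best interpolating learner that does not communicate at all.

## VI. Correlated Gaussian Regressors

We now allow correlation across nodes and noise-free observations. The bounds are non-asymptotic, and their constants do not depend on $T$.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Assume (Iso) or (Corr), with fixed or random $x$. Let $\beta^{c_0}\le\eta\le1$ and $\max_kp_k\le(1+\eta)n$. Then every $(T,B)$-protocol satisfies*

$$\kappa+\frac{\ell}{\eta^2}\ge c\,\tau^2\eta^{-2^{-T}}$$

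*with probability at least $1-C\beta^{c_0}$.*

Proof: See Section IX-E.

**Theorem 3.** *Assume (Corr) with random $x$. Let $2n>p_1\ge p_2\ge n$, $\eta=(p_1-n+1)/n$ and $T\le\log n$. For every $\delta>0$ and all sufficiently large $n$, Algorithm 2 has $\ell=0$ and*

$$\kappa\le C_\delta\,\tau^2\eta^{-2^{-T}}$$

*with probability at least $1-\delta$, where $C_\delta$ depends only on $\delta,K,L$. With messages rounded to $O(\log n)$ bits per entry, the same holds with $\ell\le\tau^2n^{-10}$.*

Proof: See Section IX-F.

**Remark 2.** Let node 1 be the largest and let $\eta\ge\beta^{c_0}$. The two theorems then determine the least generalization error of interpolation up to a constant factor: it is $\tau^2\eta^{-2^{-T}}$. This holds for every well-conditioned covariance and every signal-to-noise ratio.

**Corollary 2.** *Assume (Corr) with random $x$ and $p_1=\dots=p_K=n$. Let $n\log^2n\le B\le n^{2-\gamma}$ for a fixed $\gamma\in(0,1)$, and let $C_*$ be a sufficiently large constant. The least number of rounds in which a protocol can achieve $\ell\le\tau^2/n$ and $\kappa\le C_*\tau^2$, with probability at least $1/2$, is*

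$$\log_2\log n+O(1).$$

Proof: In Theorem 3, $\eta=1/n$, so $T=\lceil\log_2\log n\rceil$ gives $\eta^{-2^{-T}}\le e$. Conversely, apply Theorem 2 with $\eta=\beta^{c_0}$, where we may take $c_0\le1/20$. For large $n$, we have $n^{-1/20}\le\eta\le n^{-c_0\gamma/2}$. The stated accuracy forces $\eta^{-2^{-T}}=O(1)$, and hence $2^T=\Omega(\log n)$. ∎

## VII. Discussions

The advice in [1] is to keep every $p_k$ away from $n$. Our results separate the part of this advice that is specific to CoCoA from the part that binds all algorithms. A nearly square block is harmless if another node is well above $n$. If the *largest* block is nearly square, the designer must accept a peak, spend rounds, leave some training error, or communicate much more. Theorem 2 does not obstruct regularized learners whose training error stays of constant order.

Some questions remain. We have not optimized $c_0$. Thus at $p_k=n$, with $B=n^{1+o(1)}$, we locate the height of the peak only between $n^{c2^{-T}}$ and $n^{2^{-T}}$, a gap worth a bounded number of rounds. The exact constant is determined only for the fitting of noise under (Iso). We also keep $K$ and the condition number of $\Sigma$ bounded.

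## VIII. Conclusions

Limited interaction creates an interpolation threshold of its own, at $\max_kp_k=n$. No protocol with a fixed number of rounds and subquadratic communication avoids the generalization peak at this threshold. When at least two nodes reach the threshold, each additional round takes a square root of the height of the peak, and no protocol does better.

## IX. Appendix

### A. Preliminaries

**(a) Singular values.** We use the following known facts.

- Under (Iso) or (Corr), $\|X\|\le C$ with probability at least $1-2e^{-n}$. A regular block has $\mathbb E\|X_k\|^4\le C$ [18].
- If $p\ge3n/2$, then $XX^{\mathrm T}\succeq cI$ with probability at least $1-Ce^{-cn}$ [19].
- An $m\times4m$ standard Gaussian matrix has smallest singular value at least $\sqrt m/2$ with probability at least $1-2e^{-cm}$ [18].
- An $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries has $cm/n\le\sigma_m\le Cm/n$ with probability at least $1-Ce^{-cm}$. For $m\le n/2$ this follows from [20]. For larger $m$, use monotonicity and the norm bound.

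**(b) Resolvent variance.** *For a regular block and unit vectors $a,v$,*

$$\operatorname{Var}\big(a^{\mathrm T}R_k(s)v\big)\le C(1+1/s)^4/n .$$

Proof: Under (Iso), let $R_{-j}$ be the resolvent without the column $z_j$. By the Sherman–Morrison formula, removing this column changes the form by at most $|a^{\mathrm T}R_{-j}z_j|\,|z_j^{\mathrm T}R_{-j}v|$. This has second moment at most $C/(n^2s^4)$, and the Efron–Stein inequality gives the claim.

In the Gaussian case, use the Poincaré inequality. The map $X_k\mapsto R_k(s)$ is $s^{-3/2}$-Lipschitz in Frobenius norm, since $2\|R_k\|\|X_k^{\mathrm T}R_k\|\le s^{-3/2}$. ∎

**(c) Transportation.** *Let $\mu$ be the law of a regular block and $\varphi(z)=z+\sqrt z$. For every law $\nu$ there is a coupling of $Y\sim\nu$ and $Y'\sim\mu$, measurable in $\nu$, with*

$$\mathbb E\|Y-Y'\|_F^2\le Cn\,\varphi\big(\mathrm{KL}(\nu\|\mu)/n^2\big).$$

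Proof: Suppose that a law $\mu_0$ on $\mathbb R$ satisfies $\int e^{(z-z_0)^2/L^2}d\mu_0\le2$ for some $z_0$. By [14, Cor. 2.3], every $\nu_0$ satisfies $W_2^2(\nu_0,\mu_0)\le C\varphi(\mathrm{KL}(\nu_0\|\mu_0))$, where $W_2$ is the quadratic Wasserstein distance.

Following [13], treat the $N=np_k$ entries of $\sqrt nY$ in turn. Couple the conditional law of each entry, given the earlier ones, with its reference law by quantiles. The chain rule and concavity bound the total cost by $CN\varphi(\mathrm{KL}(\nu\|\mu)/N)$. Use $N\le Ln^2$ and divide by $n$. ∎

**(d) Mean resolvent.** *Under (Iso), $\mathbb ER_k(s)=gI$ with*

$$g\ge\frac1{s+h((p_k+1)/n,s)}.$$

*If $p_k/n\to\alpha_k$, then $g\to1/(s+h(\alpha_k,s))$.*

Proof: Invariance under sign changes and permutations of the rows gives $\mathbb ER_k(s)=gI$. Append an independent column, and let $R^\sharp\preceq R_k(s)$ be the new resolvent. By the Sherman–Morrison formula,

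$$n=s\operatorname{tr}R^\sharp+\sum_{j=1}^{p_k+1}\frac{q_j}{1+q_j},\qquad q_j=z_j^{\mathrm T}R^\sharp_{-j}z_j,\qquad\mathbb Eq_j=g .$$

Jensen's inequality gives $1\le sg+\alpha g/(1+g)$ with $\alpha=(p_k+1)/n$. The right side increases in $g$ and, by (1), equals one at $g=1/(s+h(\alpha,s))$. The limit is the Marchenko–Pastur law. ∎

**(e) Gaussian decomposition.** Under (Corr), we can write $X=D+G$ with $D,G$ independent. Here $G$ has i.i.d. $\mathcal N(0,1/(Ln))$ entries, and $D$ has i.i.d. $\mathcal N(0,(\Sigma-I/L)/n)$ rows. We have $\|D\|\le C$ with probability at least $1-2e^{-n}$. Given such a $D$, the blocks are independent and regular.

### B. Proof of Lemma 1

We may assume that $\beta\le1$. Since $\Lambda\ge2^{T+1}$, factors $C^{T+1}$ can be absorbed in $\Lambda^C$. Write $Y\lessapprox Y'$ if $\mathbb E(Y-Y')_+\le\Lambda^C\beta^{1/4}$, and $Y\approx Y'$ if this holds in both directions.

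The idea is to run Algorithm 1 alongside the given protocol, on surrogate matrices that are independent of the current transcript. Its iterates form a dual certificate.

*1) The augmented protocol.* Put $v_{k,0}=v_0=b/\|b\|$ and $\Gamma_{k,t}=\mathbb ER_k(s_{k,t})$. For $t=0,\dots,T$, node $k$ draws a matrix $X'_{k,t}$, specified in Step 2. Define

$$R'_{k,t}=(X'_{k,t}X_{k,t}'^{\mathrm T}+s_{k,t}I)^{-1},\qquad F_{k,t}=R'_{k,t}\Gamma_{k,t}^{-1},$$

$$\psi_{k,t}=\big[(F_{k,t}-I)v_{k,t}\big],\qquad v_{k,t+1}=\sum_{j\ne k}\psi_{j,t}.$$

Here $[\cdot]$ rounds each entry toward zero to a multiple of $n^{-2}$. For $t<T$, node $k$ appends $\psi_{k,t}$ to its message in round $t+1$. The original messages and outputs ignore these additions. The vectors $\psi_{k,T}$ are never sent.

By (5), $\|\Gamma_{k,t}^{-1}\|\le s_{k,t}+h_{k,t}$. Hence all $F_{k,t}$, $\psi_{k,t}$ and $v_{k,t}$ have norm at most $\Lambda^C$, whatever the surrogates are. The augmented protocol therefore sends at most $\Lambda^C\beta n^2$ bits.

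Let $\mathcal P_{-1}$ be the $\sigma$-field of the shared randomness and the setup messages. Let $\mathcal P_0$ add $b$, and let $\mathcal P_t$ add the augmented messages of round $t$. Let $\mathcal H_{k,t}$ be generated by $\mathcal P_t$, $X_k$ and all private randomness of node $k$.

Given $\mathcal P_t$, the fields $\mathcal H_{1,t},\dots,\mathcal H_{K,t}$ are independent. This is the rectangle property of protocols. It follows by induction, since each message depends on the public information and the private data of one node.

*2) The surrogates.* Let $\mu_k$ be the law of $X_k$. Let $\mathcal Q_{k,t}$ be generated by $\mathcal P_{t-1}$ and the message of node $k$ in round $t$, which is empty for $t=0$. Let $\nu$ be the conditional law of $X_k$ given $\mathcal Q_{k,t}$.

The shared randomness and $b$ are independent of $X_k$. Hence the mutual information $\mathbb E\,\mathrm{KL}(\nu\|\mu_k)$ is at most the entropy of the messages, which is at most $\Lambda^C\beta n^2$.

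Node $k$ uses fresh private randomness to draw $X'_{k,t}$, given $X_k$, from the coupling of $\nu$ and $\mu_k$ in Property (c). By concavity,

$$\mathbb E\|X_k-X'_{k,t}\|_F^2\le\Lambda^Cn\sqrt\beta. \tag{6}$$

The surrogate has law $\mu_k$ given $\mathcal Q_{k,t}$. Both it and the round-$t$ message of node $k$ are $\mathcal H_{k,t-1}$-measurable. The remaining information in $\mathcal P_t$ is independent of $\mathcal H_{k,t-1}$ given $\mathcal P_{t-1}$. Therefore

$$X'_{k,t}\text{ has law }\mu_k\text{ given }\mathcal P_t. \tag{7}$$

*3) Incoming vectors have no preferred direction.* The vector $v_{j,t}$ is $\mathcal P_t$-measurable. By (7), $(F_{j,t}-I)v_{j,t}$ has conditional mean zero given $\mathcal P_t$. Property (b) bounds its conditional covariance by $\Lambda^CI/n$. The rounding error has norm at most $n^{-3/2}$. By conditional independence,

$$\mathbb E[\psi_{j,t}\psi_{j,t}^{\mathrm T}\mid\mathcal H_{k,t}]\preceq\Lambda^CI/n\qquad(k\ne j). \tag{8}$$

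Also, $v_0$ is uniform on the sphere and independent of $\mathcal H_{k,-1}$. Thus, for $0\le t\le T+1$ and every $\mathcal H_{k,t-1}$-measurable matrix $M$,

$$\mathbb E\|Mv_{k,t}\|^2\le\Lambda^C\,\mathbb E\|M\|_F^2/n. \tag{9}$$

*4) The size of the certificate.* Put

$$u=v_0+\sum_{k,t}\psi_{k,t},\qquad\zeta_{k,t}=X_k^{\mathrm T}F_{k,t}v_{k,t},\qquad\zeta_k=\sum_{t=0}^T\zeta_{k,t}.$$

The field $\mathcal H_{k,t}$ determines $v_0$, $\psi_{k,t}$ and all $\psi_{i,t'}$ with $t'<t$. By (8), any two distinct summands of $u$ therefore have inner product $\approx0$. Consequently,

$$\langle u,b\rangle\approx1,\qquad\|u\|^2\approx1+\sum_{k,t}\|\psi_{k,t}\|^2, \tag{10}$$

$$\sum_kh_{k,t+1}\|v_{k,t+1}\|^2\approx\sum_j(s_{j,t}-\lambda)\|\psi_{j,t}\|^2. \tag{11}$$

For $t'<t$, apply (9) with $M=\zeta_{k,t'}^{\mathrm T}X_k^{\mathrm T}F_{k,t}$. This gives $\langle\zeta_{k,t'},\zeta_{k,t}\rangle\approx0$, so $\|\zeta_k\|^2\approx\sum_t\|\zeta_{k,t}\|^2$.

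Now fix $k,t$ and drop these indices from $X',R',F,\Gamma,v,s,h$. Apply (9) with $M=(X_k-X')^{\mathrm T}F$. By (6) and the Cauchy–Schwarz inequality, $\|\zeta_{k,t}\|^2\approx\|X'^{\mathrm T}Fv\|^2$. With $z=\Gamma^{-1}v$, we have the identity

$$\|X'^{\mathrm T}Fv\|^2+s\|(F-I)v\|^2=z^{\mathrm T}R'z-2s\,v^{\mathrm T}R'z+s\|v\|^2 .$$

By (7) and (5), its conditional mean given $\mathcal P_t$ is $v^{\mathrm T}\Gamma^{-1}v-s\|v\|^2\le h\|v\|^2$. By Property (b), its conditional variance is at most $\Lambda^C/n$. Hence

$$\|\zeta_{k,t}\|^2+s_{k,t}\|\psi_{k,t}\|^2\lessapprox h_{k,t}\|v_{k,t}\|^2 .$$

Summing over $k,t$ and using (10) and (11), we obtain

$$\sum_k\|\zeta_k\|^2+\lambda\|u\|^2\lessapprox S. \tag{12}$$

*5) Duality.* For every $k$, the definitions give

$$u=\sum_{t=0}^TF_{k,t}v_{k,t}+v_{k,T+1}+e_k,\qquad\|e_k\|\le(T+1)n^{-3/2}.$$

Let $\xi_k=|\langle v_{k,T+1}+e_k,X_kd_k\rangle|/\|d_k\|$, with $\xi_k=0$ if $d_k=0$. The output $d_k$ is $\mathcal H_{k,T}$-measurable, so (9) gives $\mathbb E\xi_k^2\le\Lambda^C/n$. This is where the limit of $T$ rounds is used. Now

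$$\langle u,b\rangle=\sum_k\langle u,X_kd_k\rangle+\langle u,b-Xd\rangle\le\sqrt{QJ_\lambda},$$

where $Q=\sum_k(\|\zeta_k\|+\xi_k)^2+\lambda\|u\|^2$. By (12), $Q\lessapprox S$.

By Markov's inequality, $\langle u,b\rangle\ge1-\beta^{1/8}$ and $Q\le S+\beta^{1/8}$ with probability at least $1-\Lambda^C\beta^{1/8}$. The lemma follows. ∎

### C. Proof of Lemma 2

Rescale so that $\tau=1$, and assume that $n$ is large. During the setup, the nodes produce a vector $x'$, with node $k$ holding $x_k'$. They broadcast the vectors $A_kx'_k$ with $O(\log n)$ bits per entry, so that all nodes know some $y'$ with $\|y'-Ax'\|\le n^{-2}$. On exceptional events where a number is out of range, they send zero.

When $b$ arrives, they run the given protocol on $\tilde y=y'+\rho\sqrt n\,b$ and output $d=(\hat x-x')/\rho$. Then

$$\rho(b-Xd)=\frac{\tilde y-A\hat x}{\sqrt n}+\frac{Ax'-y'}{\sqrt n}.$$

It remains to choose $x'$ so that $(A,\tilde y)$ and $(A,y)$ are within total variation $C/n$, and to bound $\|x-x'\|$. For fixed $x$, take $x'=x$ and $\rho=1$.

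For random $x$, let $W=XX^{\mathrm T}$. Given $A$, the vector $y$ is centered Gaussian with covariance $(r^2n/p)W+\sigma^2I$. By Property (a), the spectrum of $W$ lies in a fixed interval $[2c_2,C_2]$, except with probability $Ce^{-cn}$. Draw a shared vector $g\sim\mathcal N(0,I/n)$, and put

$$\rho^2=\frac{c_2r^2n}{p}+\sigma^2,\qquad q(z)=\frac{\sqrt{z-c_2}}{z},\qquad x^\circ=r\sqrt{n/p}\,X^{\mathrm T}q(W)g .$$

Then $c\le\rho\le C$. Given $A$, the vector $Ax^\circ+\rho\sqrt n\,b$ has exactly the law of $y$. Moreover, $\|x\|+\|x^\circ\|\le C$, except with probability $Ce^{-cn}$.

The Taylor series of $q$ at $C_2$ converges geometrically on $[2c_2,C_2]$. Thus $O(\log n)$ multiplications by $W=\sum_kX_kX_k^{\mathrm T}$ produce $x'$ with $\|x'-x^\circ\|\le n^{-3}$. Each multiplication takes one setup round. Rounding errors grow by at most $e^{O(\log n)}$, so $O(\log n)$ bits per entry suffice.

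Finally, $\|y'-Ax^\circ\|\le Cn^{-2}$. A shift of this size changes $\mathcal N(0,\rho^2I)$ by at most $Cn^{-2}$ in total variation. ∎

### D. Proof of Theorem 1

(a) Use (2) and (3) with $(p_k+1)/n$ in place of $\alpha_k$. Property (d) gives (5). Here $\Lambda$ is bounded, $\Delta\to0$ and $S\to S_T(\lambda)$. Lemmas 1 and 2 give the claim.

(b) With these parameters, apply the construction of Section IX-B to the protocol that sends nothing, with $b=y/(\sigma\sqrt n)$. Mark the quantities of Algorithm 1 with bars, and round its messages by $[\cdot]$.

By Property (d) and the Lipschitz bound in the proof of Property (b), $\bar F_{k,t}-F_{k,t}$ is a sum of two $\mathcal H_{k,t-1}$-measurable matrices. One has spectral norm $o(1)$. The other has Frobenius norm $O(\|X_k-X'_{k,t}\|_F)$. By (6) and (9),

$$\mathbb E\|(\bar F_{k,t}-F_{k,t})v_{k,t}\|^2\to0 .$$

Induction on $t$ shows that $\bar v_{k,t}-v_{k,t}$, $\bar\psi_{k,t}-\psi_{k,t}$ and $\bar\zeta_{k,t}-\zeta_{k,t}$ tend to zero in norm, in probability. Thus (4) and (12) give

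$$\kappa+\frac\ell\lambda=\frac{\|y\|^2}{nS_T(\lambda)^2}\Big(\sum_k\|\zeta_k\|^2+\lambda\|u\|^2\Big)+o_P(1)\le\frac{\sigma^2}{S_T(\lambda)}+o_P(1).$$

Part (a) gives the reverse inequality. Put $\Phi(z)=\sigma^2/S_T(1/z)$. Applying (a) with $1/z$ in place of $\lambda$ and subtracting yields

$$(z-1/\lambda)\,\ell\ge\Phi(z)-\Phi(1/\lambda)-o_P(1).$$

Letting $z$ approach $1/\lambda$ from both sides gives $\ell\to\Phi'(1/\lambda)$. Both limits follow. ∎

### E. Proof of Theorem 2

We first verify (5) near the threshold. Let $n^{-1/20}\le\eta\le1$, $\max_kp_k\le(1+\eta)n$ and $s\ge\eta^2$. Under (Iso), Property (d) and (1) give

$$\mathbb ER_k(s)\succeq(s+4\sqrt s)^{-1}I. \tag{13}$$

**Lemma 3.** *There is a constant $C_0\ge4$ such that, under (Corr) and for each such $s$, the following holds with probability at least $1-Cn^{-1/4}$ over $D$: we have $\|D\|\le C$ and*

$$\mathbb E[R_k(s)\mid D]\succeq(s+C_0\sqrt s)^{-1}I\quad\text{for all }k.$$

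Proof: For $s\ge1$, use convexity of the matrix inverse and $\mathbb E[X_kX_k^{\mathrm T}\mid D]\preceq CI$.

Let $s\le1$ and $\omega=\operatorname{tr}R_k(s)/n$. We have $X_kX_k^{\mathrm T}\preceq LZZ^{\mathrm T}$, where the whitened block $Z$ has i.i.d. $\mathcal N(0,1/n)$ entries. Apply (13), Property (b) and Chebyshev's inequality to $Z$. This gives $\mathbb P(\omega<c_3/\sqrt s)\le Cn^{-1/2}$ for a constant $c_3$. By Markov's inequality, outside an event of probability $Cn^{-1/4}$,

$$\|D\|\le C,\qquad\mathbb P(\omega<c_3/\sqrt s\mid D)\le n^{-1/4}.$$

Condition on such a $D$. Take unit vectors $v\in\mathbb R^n$ and $e\in\mathbb R^{p_k}$, and rotate so that both are first coordinate vectors. This preserves the law of $G_k$. Write $X_k=[a^{\mathrm T};Y]$ and $Y=[z,Y']$. Two Schur complements give

$$v^{\mathrm T}R_k(s)v=\frac1{s+a^{\mathrm T}Ha},\qquad H=s(Y^{\mathrm T}Y+sI)^{-1},$$

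$$e^{\mathrm T}He=\frac1{1+q},\qquad q=z^{\mathrm T}(Y'Y'^{\mathrm T}+sI)^{-1}z .$$

Given $Y'$, the variable $q$ has variance at most $C/(ns^2)$. By interlacing, its conditional mean is at least

$$\frac{\operatorname{tr}(Y'Y'^{\mathrm T}+sI)^{-1}}{Ln}\ge\frac1L\Big(\omega-\frac1{ns}\Big).$$

Thus $q\ge c/\sqrt s$, except with probability $Cn^{-1/4}\le C\sqrt s$. It follows that $\mathbb E\,e^{\mathrm T}He\le C\sqrt s$. Since $e$ was arbitrary, $\mathbb EH\preceq C\sqrt s\,I$.

The row $a$ is independent of $H$, and $\mathbb E\|a\|^2\le C$. Jensen's inequality, applied to the first Schur complement, proves the lemma. ∎

We turn to the theorem. Take $c_0\le1/20$, so that $\eta\ge n^{-1/20}$. We may assume that $\beta$ is below a small constant, since otherwise the probability bound is void.

First, with probability at least $1-Ce^{-cn}$,

$$\kappa+\ell\ge c\tau^2. \tag{14}$$

Indeed, $\|w\|/\sqrt n\le\|X\|\|\hat x-x\|+\sqrt\ell$ gives the part involving $\sigma^2$. For random $x$, the projection of $x$ onto $\ker A$ is independent of $\hat x$ given $A$. It is isotropic Gaussian in at least $p/3$ dimensions, which gives $\kappa\ge cr^2$.

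If $2^T\ge\log(1/\eta)$, then $\eta^{-2^{-T}}\le e$ and (14) suffices. Assume the contrary, and put $\lambda=\eta^2$. By Lemma 2 and (14), $\tau^2J_\lambda\le C(\kappa+\ell/\lambda)$. It remains to bound $J_\lambda$.

Choose $h_{k,t}=C_0\sqrt{s_t}$, where (2) becomes

$$s_T=\lambda,\qquad s_{t-1}=\lambda+(K-1)C_0\sqrt{s_t}.$$

Since $\sqrt{s_t}\le s_{t-1}\le KC_0\sqrt{s_t}$, induction gives

$$\lambda^{2^{t-T}}\le s_t\le(KC_0)^2\lambda^{2^{t-T}}.$$

Hence $S\le C\eta^{2^{-T}}$ and $\Lambda\le C^{T+1}\lambda^{-2}\le\eta^{-C}$. For sufficiently small $c_0$, we get $\Delta\le\beta^{1/16}\le\eta$.

Under (Iso), condition (5) follows from (13). Under (Corr), it holds conditionally on $D$ by Lemma 3, except with probability $C(T+1)n^{-1/4}\le C\beta^{c_0}$. Lemma 1 now gives $J_\lambda\ge c\eta^{-2^{-T}}$ with the required probability. ∎

### F. Proof of Theorem 3

*1) Local spectra.* By Property (a) and the bounds on $\Sigma$, with probability $1-o(1)$,

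$$cm/n\le\sigma_m(\tilde X_k)\le Cm/n\qquad(k=1,2,\ \ n^{1/3}\le m\le n). \tag{15}$$

For $t<T$ we have $\theta_t\ge n^{-1/2}$, so $m_t$ lies in this range for large $n$.

*2) The ill-conditioned subspaces are nearly orthogonal.* We claim that, with probability $1-o(1)$,

$$\|P_1^{(m)}P_2^{(m)}\|^2\le Cm/n\qquad(n^{1/3}\le m\le n). \tag{16}$$

We may assume that $m\le n/5$. Condition on $D$ and $G_2$ in Property (e). Rotate so that $P_2^{(m)}$ projects onto the first $m$ coordinates, and write $\tilde X_1=[Y;Y']$, where $Y$ has $m$ rows.

Take the span of the $5m$ bottom eigenvectors of $Y'^{\mathrm T}Y'$, and intersect it with the kernel of the conditional mean of $Y$. The intersection has dimension at least $4m$. Let $N$ have $4m$ orthonormal columns in it, chosen without reference to $Y$.

Since $Y'^{\mathrm T}Y'\preceq\tilde X_1^{\mathrm T}\tilde X_1$, we have $\|Y'N\|\le\sigma_{5m}(\tilde X_1)$. Given $Y'$, the matrix $YN$ has i.i.d. $\mathcal N(0,1/(Ln))$ entries. Its smallest singular value is at least $c\sqrt{m/n}$, except with probability $2e^{-cm}$. On this event and (15), every unit vector $u=[u';u'']$ in the range of $P_1^{(m)}$ satisfies

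$$c\sqrt{m/n}\,\|u'\|\le\|N^{\mathrm T}Y^{\mathrm T}u'\|\le\|\tilde X_1^{\mathrm T}u\|+\|Y'N\|\le Cm/n .$$

A union bound over $m$ proves (16). The projections of each node are nested, so (16) and a rank bound also give

$$\|P_1^{(j)}P_2^{(m)}\|_F^2\le Cjm/n\qquad(n^{1/3}\le j,m\le n). \tag{17}$$

*3) The cost of one step.* Put $\Pi_{-1}=I$ and $m_{-1}=n$. Let $M_t=\tilde X_{k(t)}^{-1}(I-\Pi_t)$ for $t<T$, and let $M_T=X_1^+$. We claim that, with probability at least $1-\delta/4-o(1)$,

$$\|M_t\Pi_{t-1}\|_F^2\le C_\delta\,m_{t-1}/\theta_t\qquad(0\le t\le T). \tag{18}$$

For $t<T$, group the singular values by indices in $(j,2j]$, where $j=m_t,2m_t,\dots$. By (15) and (17), each group contributes at most $C(n/j)^2jm_{t-1}/n$. The sum is at most $Cnm_{t-1}/m_t$.

For $t=T$, condition on $D$ and $G_2$, which determine $\Pi_{T-1}$. Let $v$ be a fixed unit vector, and complete it to an orthonormal basis. In this basis, $\|X_1^+v\|^{-2}$ is the squared distance of the row $v^{\mathrm T}X_1$ from the span of the other rows. It stochastically dominates $\chi^2_{\eta n}/(Ln)$. The chi-square lower tail bound gives

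$$\mathbb P\big(\|X_1^+v\|^2\ge L/(\epsilon\eta)\big)\le\sqrt{e\epsilon}.$$

Now draw $v$ uniformly from the unit sphere in the range of $\Pi_{T-1}$. Given $X_1$, the variable $\|X_1^+v\|^2$ has mean $\|M_T\Pi_{T-1}\|_F^2/m_{T-1}$, and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Hence

$$\mathbb P\big(\|M_T\Pi_{T-1}\|_F^2\ge2Lm_{T-1}/(\epsilon\eta)\big)\le12\sqrt{e\epsilon}. \tag{19}$$

Since $\theta_T=\eta$, a small $\epsilon$ gives (18).

*4) Summing the steps.* Choose $c_1$ so small that (16) gives $\|\Pi_i\Pi_{i-1}\|^2\le\theta_{i-1}/4$ for $1\le i<T$. The update in step $t$ is $U_tz_0$, where

$$U_t=(M_t\Pi_{t-1})(\Pi_{t-1}\Pi_{t-2})\cdots(\Pi_1\Pi_0).$$

Using (18) and $\theta_t=\theta_0^{2^t}$, we obtain

$$\|U_t\|_F^2\le C_\delta\,n\,4^{-t}\,\frac{\theta_0\cdots\theta_{t-1}}{\theta_t}=\frac{C_\delta\,n\,4^{-t}}{\theta_0}.$$

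Given $A$ with $\|X\|\le C$, the vector $z_0$ is centered with covariance at most $C\tau^2I/n$. Therefore

$$\mathbb E[\|\hat x\|^2\mid A]\le\frac{C\tau^2}{n}\Big(\sum_t\|U_t\|_F\Big)^2\le C_\delta\tau^2\eta^{-2^{-T}}.$$

Markov's inequality and $\kappa\le2L(\|\hat x\|^2+\|x\|^2)$ give the bound on $\kappa$.

*5) Rounding.* Round each message with error at most $n^{-6}\|z_0\|$. This takes $O(\log n)$ bits per entry, since $\|z_0\|$ is public. The final residual is the sum of the rounding errors, so $\ell\le T^2n^{-12}\|z_0\|^2\le\tau^2n^{-10}$ with probability $1-o(1)$.

By (15), and by (19) with $I$ in place of $\Pi_{T-1}$, all $\|M_t\|$ are at most $C_\delta n$ with probability at least $1-\delta/4-o(1)$. Projections do not amplify the rounding errors. Thus $\hat x$ changes by at most $C_\delta T^2n^{-5}\|z_0\|$, which does not affect the bound. ∎

## References

[1] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Linear regression with distributed learning: A generalization error perspective," arXiv:2101.09001, 2021.

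[2] V. Smith, S. Forte, C. Ma, M. Takáč, M. I. Jordan, and M. Jaggi, "CoCoA: A general framework for communication-efficient distributed optimization," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Distributed continual learning with CoCoA in high-dimensional linear regression," arXiv:2312.01795, 2023.

[4] B. S. Ruben and C. Pehlevan, "Learning curves for noisy heterogeneous feature-subsampled ridge ensembles," arXiv:2307.03176, 2023.

[5] N. Mücke, E. Reiss, J. Rungenhagen, and M. Klein, "Data splitting improves statistical performance in overparametrized regimes," arXiv:2110.10956, 2021.

[6] V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai, "Harmless interpolation of noisy data in regression," arXiv:1903.09139, 2019.

[7] D. Holzmüller, "On the universality of the double descent peak in ridgeless regression," arXiv:2010.01851, 2020.

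[8] N. Ghosh and M. Belkin, "A universal trade-off between the model size, test loss, and training loss of linear predictors," arXiv:2207.11621, 2022.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[11] Z. Chen and W. Zhang, "Scalable estimation and inference for feature-distributed high-dimensional data," arXiv:2612.12417, 2026.

[12] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[13] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[14] F. Bolley and C. Villani, "Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities," *Ann. Fac. Sci. Toulouse Math.*, vol. 14, 2005.

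[15] S. T. Belinschi and H. Bercovici, "A new approach to subordination results in free probability," *J. Anal. Math.*, vol. 101, 2007.

[16] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," arXiv:1610.03082, 2016.

[17] Y. Ma, Y. M. Lu, and D. Baron, "Multiprocessor approximate message passing with column-wise partitioning," arXiv:1701.02578, 2017.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[20] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, 1991.
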